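# The Exact Power of Sampling: Sharp Dimension-free Risk in Private ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Liu and Lu showed that the regularized exponential mechanism has dimension-free excess risk on unconstrained problems with low-rank gradients. We ask whether any private algorithm can beat this sampler in high dimension, even by a constant factor. In the high-privacy regime of Gaussian, concentrated or Rényi differential privacy, the answer is no.

Consider any family of convex $G$-Lipschitz losses that is closed under translations and linear contractions. We show that its high-probability minimax risk is

$$
(1+o(1))\min_{0<\sigma\le R/\sqrt d}\Big\{\omega(\sigma)+\frac{GC^2}{2ns\sigma}\Big\},
$$

and that the sampler attains it. Here $s$ is the privacy parameter, $C$ bounds the comparator, $R\le\infty$ bounds the output, and $\omega(\sigma)$ is the largest increase of a loss under Gaussian smoothing at scale $\sigma$. The formula holds whenever its value is well below the trivial and the dimension-dependent bounds, and well above the one-dimensional rate. For unconstrained Lipschitz generalized linear models it equals $(8/\pi)^{1/4}GC/\sqrt{ns}$. Its dependence on $R$ describes the passage from constrained to unconstrained domains.

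## 1 Introduction

Differential privacy limits how much one record can change the output of an algorithm. Call two datasets neighbors if they differ in one entry. An algorithm $\mathcal M$ is $s$-Gaussian differentially private ($s$-GDP) [DRS22] if, for all neighbors and all events $\mathcal O$,

$$
\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le\Phi\big(\Phi^{-1}(\Pr[\mathcal M(\mathcal D')\in\mathcal O])+s\big),
$$

where $\Phi$ is the standard normal distribution function.

This implies $s^2/2$-concentrated DP [BS16], which implies Rényi DP with parameters $(\alpha,\alpha s^2/2)$ for each $\alpha>1$ [Mir17]. Each of these implies $\mathrm{KL}(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\le s^2/2$, which we call *$s$-KL privacy*. An $s$-GDP algorithm is also $(\epsilon,\delta)$-DP with $\epsilon=s^2/2+s\sqrt{2\log(1/\delta)}$. The usual choice $\epsilon\le1$, $\delta\le1/n$ therefore leads to $s\to0$.

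In private empirical risk minimization (DP-ERM), a dataset is a list $\mathcal D=(\ell_1,\dots,\ell_n)$ of convex $G$-Lipschitz functions on $\mathbb R^d$. The objective is $L(\theta;\mathcal D)=\frac1n\sum_i\ell_i(\theta)$. Over a Euclidean ball of radius $C$, the classical excess risk has order $GC\sqrt d/(ns)$ [BST14, GLL22]. For structured losses, allowing the output to leave the ball can remove the factor $\sqrt d$ [JT14, SSTT21, LLH+22]. Lee, Liu and Lu [LLL21] obtained such a bound from a single sample of a regularized Gibbs distribution.

### 1.1 Domains and losses

We treat bounded and unbounded domains together. All vector norms are Euclidean, and $g$ denotes a standard Gaussian vector in $\mathbb R^d$.

**Assumption 1.1 (Domain with prior knowledge).** The output lies in $\mathcal K=\{\theta:\|\theta\|\le R\}$, where $C\le R\le\infty$. Its error is

$$
\operatorname{err}(\theta;\mathcal D)=L(\theta;\mathcal D)-\min_{\|u\|\le C}L(u;\mathcal D).
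$$

If $L$ has a minimizer of norm at most $C$, this is the usual excess empirical risk.

**Assumption 1.2 (Invariant losses).** The losses come from a family $\mathcal L$ of convex functions that contains $0$. If $\ell\in\mathcal L$, then $\ell(A\,\cdot+b)\in\mathcal L$ for all $b\in\mathbb R^d$ and $\|A\|_{\rm op}\le1$. The supremum of the Lipschitz constants in $\mathcal L$ is $G\in(0,\infty)$.

Examples include all Lipschitz generalized linear models (GLMs), and any one convex Lipschitz link function with bounded features and arbitrary offsets. Another example is the family of losses that satisfy the low-rank or restricted Lipschitz assumption of [LLL21], each with its own projection.

The *smoothing modulus* of $\mathcal L$ is

$$
\omega(\sigma)=\sup_{\ell\in\mathcal L}\big(\mathbb E\,\ell(\sigma g)-\ell(0)\big).
$$

It is convex and nondecreasing on $[0,\infty)$, with $\omega(0)=0$.

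### 1.2 Motivations

Known dimension-free bounds are tight at best up to unspecified constants, and their lower bounds use particular losses. They leave room for a mechanism tailored to the hinge loss or to logistic regression to be much better than a generic sampler.

> **Question 1:** *Is there an invariant family on which some private algorithm beats the dimension-free risk of the regularized exponential mechanism by a constant factor?*

The discussion in [LLL21] contrasts a domain of radius $C$ with the whole space. A large enough ball should behave like the whole space, since the sampler's output has finite norm.

> **Question 2:** *At what radius does the constraint stop mattering, and what does a smaller radius cost?*

### 1.3 Our contributions

One formula answers both questions. Put

$$
B=\frac{GC^2}{2ns},\qquad V=V(s)=\inf_{0<\sigma\le R/\sqrt d}\Big\{\omega(\sigma)+\frac B\sigma\Big\}.\tag{1}
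$$

We consider sequences of problems in which all parameters, including $\mathcal L$, may vary. Writing $a\ll b$ for $a/b\to0$, we assume

$$
s\to0,\qquad \frac{GC}{ns}\ll V\ll GC\min\Big\{1,\frac{\sqrt d}{ns}\Big\}.\tag{2}
$$

The upper condition says that $V$ improves on the trivial and the classical bounds. The lower condition says that $V$ exceeds the one-dimensional rate.

**Theorem 1.3 (Sharp minimax risk).** *Assume (2), and let $1\ll\log(1/\beta)\ll(nsV/GC)^2$. The least error that an $s$-GDP algorithm can guarantee with probability $1-\beta$ on all datasets in $\mathcal L^n$ is $(1+o(1))V$. The regularized exponential mechanism attains it, and no $s$-KL private algorithm has a smaller leading constant.*

We also treat *zero-out* neighbors [KMS+21], for which one of the two differing entries must be $0$. Among algorithms that are $(s/2)$-GDP for these neighbors, the minimax value of $\mathbb E\max(\operatorname{err},0)$ is $(1+o(1))V$ as well.

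**Question 1.** By Theorem 1.3, no such family exists in the regime (2). The optimal risk depends on the family only through $G$ and $\omega$. Table 1 evaluates it for standard families.

| Losses | $\omega(\sigma)$ | Risk, up to $1+o(1)$ | Dimension |
|---|---|---|---|
| All $G$-Lipschitz GLMs | $G\sigma\sqrt{2/\pi}$ | $(8/\pi)^{1/4}\,GC/\sqrt{ns}$ | $d\gg ns$ |
| Hinge, $G(\langle x,\theta\rangle+b)_+$ | $G\sigma/\sqrt{2\pi}$ | $(2/\pi)^{1/4}\,GC/\sqrt{ns}$ | $d\gg ns$ |
| Each loss has gradient rank $\le r$ | $G\sigma w_r$ | $GC\sqrt{2w_r/(ns)}$ | $d\gg w_r\,ns$ |
| Hessian trace $\le\Lambda$ | $\sim\Lambda\sigma^2/2$ | $\frac32\Lambda^{1/3}\big(GC^2/(2ns)\big)^{2/3}$ | $d\gg(ns)^{2/3}$ |
| Logistic, $\log(1+e^{\langle x,\theta\rangle+b})$ | $\sim\sigma^2/8$ | $\frac32\big(C^2/(4ns)\big)^{2/3}$ | $d\gg(ns)^{2/3}$ |

*Table 1: Minimax risks for $R=\infty$, fixed $G,C,\Lambda$, $s\to0$ and $ns\to\infty$. Features satisfy $\|x\|\le1$, and offsets $b$ are arbitrary. Here $w_r=\mathbb E\|(g_1,\dots,g_r)\|\ll ns$. In the first three rows $\omega$ is attained by the support function of the gradient set. In the last two it is attained to leading order, as $\sigma\to0$, at a point of largest curvature.*

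**Question 2.** Let $\sigma_\infty$ minimize (1) when $R=\infty$. The constraint stops mattering at $R_*=\sigma_\infty\sqrt d$. For $R\le R_*$, as long as (2) holds, the risk is

$$
(1+o(1))\Big(\omega(R/\sqrt d)+\frac{GC^2\sqrt d}{2nsR}\Big).
$$

For Lipschitz GLMs, $R_*=(\pi/8)^{1/4}C\sqrt{d/(ns)}$. A smaller radius multiplies their risk by $\frac12(R/R_*+R_*/R)$.

### 1.4 Related work

Jain and Thakurta [JT14] obtained dimension-free bounds for GLMs by balancing ridge bias against Gaussian noise, and (1) has the same form. Song et al. [SSTT21] and Li et al. [LLH+22] gave rank-dependent bounds for noisy gradient descent. Arora et al. [ABG+22] showed that the privacy term has order $(n\epsilon)^{-1/2}$ for Lipschitz GLMs and $(n\epsilon)^{-2/3}$ for smooth nonnegative GLMs, up to logarithmic factors. We know of no earlier result that finds the leading constant in these problems, or that gives the rate for every invariant family.

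The privacy of the sampler is due to Gopi, Lee and Liu [GLL22]. Our utility bound sharpens the standard variational bound for Gibbs measures [Cat07]. It then integrates over the temperature, a device also used in [LLL21].

Sharp optimality of Gaussian noise in high dimension is known within classes of additive mechanisms for query answering [DSZ21, WBP26]. Our lower bound applies to arbitrary algorithms. It builds on fingerprinting [BUV18, DSS+15] in its integration-by-parts form [CWZ23]. Related lower bounds concern weakly accurate averaging [PTU24] and mean estimation with unknown covariance [GLS+26]. For approximate DP we use the group privacy argument of [SU16], as [LLL21] does.

## 2 Sharp upper bound via sampling

The algorithm is that of [GLL22, LLL21], parametrized by the scale of its Gaussian prior.

> **Algorithm 1: The regularized exponential mechanism**
>
> **Inputs:** dataset $\mathcal D$, parameters $s,G,\sigma$, domain $\mathcal K$.
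>
> Set $\eta=ns/(2G\sigma)$.
>
> **Output** a sample from the density on $\mathcal K$ proportional to $\exp\big(-\eta L(\theta;\mathcal D)-\|\theta\|^2/(2\sigma^2)\big)$.

The following guarantee is non-asymptotic and does not use Assumption 1.2.

**Theorem 2.1.** *Let the losses be convex and $G$-Lipschitz. Let $0<\sigma\le(R-C)/\sqrt d$ and $\kappa=C^2/(4\sigma^2)+\log2$. Algorithm 1 is $s$-GDP, and it is $(s/2)$-GDP for zero-out neighbors. For each $\|u\|\le C$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$
L(\theta;\mathcal D)\le\mathbb E\,L(u+\sigma g;\mathcal D)+\frac{2G\sigma}{ns}\Big(\sqrt\kappa+\sqrt{\log(1/\beta)}\Big)^2 .
$$

The main step is a bound on the mean at every temperature.

**Lemma 2.2.** *In the setting of Theorem 2.1, let $\pi_t\propto\exp(-tL(\theta)-\|\theta\|^2/(2\sigma^2))$ on $\mathcal K$. For every $t>0$,*

$$
\mathbb E_{\pi_t}L\le\mathbb E\,L(u+\sigma g)+\kappa/t .
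$$

The usual variational argument gives $C^2/(2\sigma^2)$ in place of $C^2/(4\sigma^2)$, because it discards two relative entropies. For convex losses these two terms recover half of the cost. Integrating the lemma over $t$ then controls the moment generating function of $L(\theta)$. The proofs are in Appendix C.

**Remark 2.3 (Output perturbation).** Ridge regularization $\frac\mu2\|\theta\|^2$, followed by Gaussian noise of scale $\sigma=2G/(ns\mu)$, does not attain Theorem 1.3 for Lipschitz GLMs with $R=\infty$. On $n$ copies of $G|\theta_1|$ its error is $G\sigma|g_1|$. On a linear objective of slope $\min(G,\mu C/2)$ its median error is at least $\min(GC/2,B/\sigma)$. So for every $\mu$, its worst-case error at confidence $1-\beta$ is $\Omega(\min\{GC,V\log^{1/4}(1/\beta)\})$.

## 3 Matching lower bound

**Theorem 3.1.** *Assume (2), and fix $\zeta\in(0,1/16)$. For all sufficiently late problems in the sequence, each algorithm below has a dataset in $\mathcal L^n$ on which its error is at least $(1-16\zeta)V(s)$ with probability at least $p$.*

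*(a) The algorithm is $s$-KL private, and $p=\zeta/3$.*

*(b) The algorithm is $(s/2)$-GDP for zero-out neighbors, and $p=1-o(1)$.*

*(c) The algorithm is $(\epsilon,\delta)$-DP, and $p=\zeta/3$. Here $s=4\epsilon/\sqrt{2\log(1/\delta)}$, $\epsilon\to0$, and $\log(nd)\ll\log(1/\delta)\ll(nsV/GC)^2$.*

Part (a) is the lower bound in Theorem 1.3, since $\beta\to0$ there and $\zeta$ is arbitrary. Part (b) gives the lower bound on the expected error for zero-out neighbors. Part (c) and Theorem 2.1 place the optimal $(\epsilon,\delta)$-DP risk asymptotically between $V(4s')$ and $V(s')$, where $s'=\epsilon/\sqrt{2\log(1/\delta)}$. For the non-smooth rows of Table 1 these values differ by a factor of $2$.

**Motivation and main idea.** An arbitrary algorithm has no noise parameter, so we assign one to its output:

$$
\hat\sigma=\|\theta\|/\sqrt d .
$$

Our dataset has two parts. Most entries are randomly rotated *background* losses, which charge the output about $\omega(\hat\sigma)$. A few entries are nearly linear *signal* losses, which reward movement in a hidden direction $u$. Privacy allows such movement only in proportion to $\hat\sigma$. We choose the number of signal entries so that the reward and the charge balance. Then no choice of $\hat\sigma$, even a random or data-dependent one, improves on $V$.

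From now on $\zeta$ is fixed, and implicit constants may depend on it. The lemmas are proved in Appendix D.

### 3.1 The cost of a large output

Different losses may be extremal at different scales. We first choose one mixture that works at all scales.

**Lemma 3.2.** *There are a finitely supported distribution $\nu$ on $\mathcal L$ and numbers $\sigma_0>0$ and $V_0\in[(1-\zeta)V,V]$ with the following properties. Put $\lambda=B/\sigma_0^2$ and $\omega_0(\sigma)=\mathbb E_{\ell\sim\nu,\,g}[\ell(\sigma g)-\ell(0)]$. Then $V_0/2\le\lambda\sigma_0\le V_0$, $\omega_0(\sigma_0)\le V$, and*

$$
\omega_0(\sigma)\ge\lambda\sigma+V_0-2\lambda\sigma_0\qquad(0\le\sigma\le R/\sqrt d).\tag{3}
$$

Reserve $m=o(n)$ entries for the signal, and let $N=\lfloor(n-m)/2\rfloor$. For $j\le N$, independently draw $f_j\sim\nu$ and a uniformly random orthogonal matrix $O_j$. Add the pair of losses $f_j(O_j\,\cdot)$ and $f_j(-O_j\,\cdot)$ to the dataset. A leftover entry is set to $0$. Up to a constant, these entries contribute

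$$
H(\theta)=\frac2n\sum_{j=1}^N\phi_j(O_j\theta),\qquad \phi_j(z)=\frac{f_j(z)+f_j(-z)}2-f_j(0),
$$

to the objective. Each $\phi_j$ is convex and nonnegative, with $\phi_j(0)=0$.

**Lemma 3.3.** *Suppose that replacing one entry by $0$ changes the output law by $o(1)$ in total variation. Suppose also that the signal entries and a unit vector $u$ are independent of the background. Then, with probability $1-o(1)$,*

$$
H(\theta)-H(Cu)\ge(1-3\zeta)\lambda\hat\sigma+V_0-2\lambda\sigma_0-2\zeta V .
$$

The total variation hypothesis holds in all three cases of Theorem 3.1.

### 3.2 Fingerprinting with the sharp constant

Set $y_0=C/(s\sigma_0)$. The definitions of $B$ and $\lambda$ give

$$
\frac{GC}n\,y_0=2\lambda\sigma_0,\qquad \frac Gn\cdot\frac{sy_0^2}2=\lambda.\tag{4}
$$

Thus $y_0=\Theta(nV/GC)$. By (2), $y_0=o(n)$ and $sy_0\to\infty$.

**Lemma 3.4.** *In each case of Theorem 3.1, there are $y\in[(1-4\zeta)y_0,(1-3\zeta)y_0]$, an integer $m=O(y_0)$, and random unit vectors $u,x_1,\dots,x_m$ with the following property. Suppose that entry $i\le m$ of the dataset is a function of $x_i$, and that the other entries are independent of these vectors. Then $S=\sum_ix_i$ and the output $\theta$ satisfy*

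$$
\langle S,u\rangle\ge(1-\zeta)y,\qquad \langle S,\theta\rangle\le(1+\zeta)\frac{sy^2}2\,\hat\sigma
$$

*with probability at least $\zeta/2$ in cases (a) and (c), and $1-o(1)$ in case (b).*

The constant $1/2$ cannot be improved. Releasing $S+(2/s)g$ attains it to leading order.

### 3.3 Combining the two parts

*Proof of Theorem 3.1.* We first find nearly linear members of $\mathcal L$. Take $\iota>0$ with $\iota C=o(V)$. Some $\ell\in\mathcal L$ has a subgradient of norm at least $G-\iota$ at some point $b$. Let $e$ be its unit direction, and put $\psi(t)=\ell(b+(C+t)e)$.

All slopes of $\psi$ on $(-C,\infty)$ lie in $[G-\iota,G]$. Let $G'$ be a slope at $0$. Then $\psi(t)\ge\psi(0)+G't$ for all $t$, and the gap is at most $\iota C$ when $|t|\le C$.

Use the signal losses $\psi(-\langle x_i,\cdot\rangle)\in\mathcal L$, with $x_i$ from Lemma 3.4, together with the background above. Comparing the output with $Cu$ gives

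$$
\operatorname{err}(\theta)\ge\frac{G'}n\big(C\langle S,u\rangle-\langle S,\theta\rangle\big)+H(\theta)-H(Cu)-\iota C.\tag{5}
$$

The events of Lemmas 3.3 and 3.4 hold together with probability at least $p$. On these events, (4) gives

$$
\frac{G'C}n\langle S,u\rangle\ge(1-6\zeta)\,2\lambda\sigma_0,
\qquad
\frac{G'}n\langle S,\theta\rangle\le(1+\zeta)(1-3\zeta)^2\lambda\hat\sigma\le(1-3\zeta)\lambda\hat\sigma .
$$

The terms in $\hat\sigma$ now cancel in (5), leaving

$$
\operatorname{err}(\theta)\ge V_0-12\zeta\lambda\sigma_0-2\zeta V-o(V)\ge(1-16\zeta)V.
$$

This holds with probability at least $p$ for a random dataset, and hence for some fixed one. ∎

**Remark 3.5 (Datasets with a minimizer).** The objective above may be unbounded below. For Lipschitz GLMs and for the rank-$r$ family, this can be avoided. If $R=\infty$ and $d$ is large enough in terms of the other parameters, part (a) holds on datasets where one point of norm at most $C$ minimizes every loss. See Appendix D.4.

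**Remark 3.6 (A shared projection).** Suppose, as in [LLL21], that all gradients lie within distance $G_k$ of one common $k$-dimensional subspace, unknown to the algorithm. Let $R=\infty$ and $G\sqrt{k/d}\ll G_k\le G$. Gaussian smoothing raises the objective by at most $\sigma(G\sqrt k+G_k\sqrt d)$.

Conversely, apply part (b) to the family consisting of the $G$-Lipschitz affine functions and the $G_k$-Lipschitz convex functions. The background can be $G_k\|\theta\|$, and the proof of (b) takes all $x_i=u$. So the hard datasets have a shared projection. For $(s/2)$-GDP with zero-out neighbors, in the regime (2), the minimax risk is therefore $(1+o(1))\,C\sqrt{2GG_k\sqrt d/(ns)}$.

## A Conclusion and limitation

In the regime (2), the regularized exponential mechanism has the optimal leading constant for every invariant family and every output radius. We have not determined the constant in the following cases:

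- The privacy parameter $s$ is fixed.
- The dimension, or the shared rank, is small enough that the classical square-root bound gives the optimal order.
- Privacy is $(\epsilon,\delta)$-DP. Even under the conditions of Theorem 3.1(c), a factor of $4$ in $s$ remains.
- The error is measured in expectation and neighbors may differ by any replacement. Our sharp result in expectation is for zero-out neighbors.

## B Preliminary

We use four known facts.

**(F1)** [GLL22, Theorem 4.1] Let $F,F'$ be $\sigma^{-2}$-strongly convex on a convex set, and let $F-F'$ be $\Delta$-Lipschitz. Then the distributions proportional to $e^{-F}$ and $e^{-F'}$ satisfy the GDP inequality with parameter $\Delta\sigma$.

**(F2)** The Donsker–Varadhan inequality states that $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$. If $P$ is $\sigma^{-2}$-strongly log-concave, its centered one-dimensional marginals are $\sigma^2$-sub-Gaussian. Optimizing over linear $h$ then gives

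$$
\mathrm{KL}(Q\|P)\ge\|\mathbb E_Q\theta-\mathbb E_P\theta\|^2/(2\sigma^2).
$$

**(F3)** Let $v$ be uniform on the unit sphere of a $q$-dimensional subspace. The even moments of $\langle v,z\rangle$ are at most those of $N(0,\|z\|^2/q)$. In particular, $\Pr[\langle v,z\rangle>t]\le e^{-qt^2/(2\|z\|^2)}$ for $t>0$.

**(F4)** Along a chain of $b$ neighbor steps, $s$-GDP gives $bs$-GDP [DRS22], and $(\epsilon,\delta)$-DP gives $(b\epsilon,be^{b\epsilon}\delta)$-DP.

We also need the optimality conditions for (1).

**Lemma B.1.** *Let $w$ be finite, convex and nondecreasing on $[0,\infty)$, with $w(0)=0$. Suppose $V_w=\inf_{0<\sigma\le R/\sqrt d}\{w(\sigma)+B/\sigma\}>0$. Then the infimum is attained at some $\sigma_w$, we have $V_w/2\le B/\sigma_w\le V_w$, and*

$$
w(\sigma)\ge w(\sigma_w)+\frac B{\sigma_w^2}(\sigma-\sigma_w)\qquad(0\le\sigma\le R/\sqrt d).
$$

*Proof.* The objective tends to infinity as $\sigma\to0$. If $R=\infty$, then $V_w>0$ forces $w\not\equiv0$, so $w$ grows at least linearly. Hence a minimizer exists. The displayed inequality is its first-order condition, combined with convexity of $w$. Taking $\sigma=0$ gives $w(\sigma_w)\le B/\sigma_w$, which implies the bounds on $B/\sigma_w$. ∎

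Write $\sigma_*$ for the minimizer when $w=\omega$. Then $C/\sigma_*=\Theta(nsV/GC)$, so (2) gives

$$
1\ll C/\sigma_*\ll\sqrt d.\tag{6}
$$

In particular $d\to\infty$.

## C Omitted proof for Section 2

### C.1 Proof of Lemma 2.2

Let $\gamma=N(0,\sigma^2I)$ and $\pi=\pi_t$. Let $\xi$ have law $\gamma$ conditioned on $\|\xi\|\le\sigma\sqrt d$, an event of probability at least $1/2$. The law $Q$ of $u+\xi$ is supported in $\mathcal K$ and has mean $u$. Since $\xi$ is symmetric,

$$
\mathrm{KL}(Q\|\gamma)\le\frac{\|u\|^2}{2\sigma^2}+\log2.
$$

The average of a convex function over a sphere centered at $u$ is nondecreasing in the radius. Therefore $\mathbb E_QL\le\mathbb E\,L(u+\sigma g)$.

On $\mathcal K$, $\log(d\pi/d\gamma)$ equals $-tL$ plus a constant. This gives the identity

$$
t(\mathbb E_\pi L-\mathbb E_QL)=\mathrm{KL}(Q\|\gamma)-\mathrm{KL}(Q\|\pi)-\mathrm{KL}(\pi\|\gamma).
$$

Both $\pi$ and $\gamma$ are $\sigma^{-2}$-strongly log-concave. With $\bar\theta=\mathbb E_\pi\theta$, fact (F2) gives

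$$
\mathrm{KL}(Q\|\pi)+\mathrm{KL}(\pi\|\gamma)\ge\frac{\|u-\bar\theta\|^2+\|\bar\theta\|^2}{2\sigma^2}\ge\frac{\|u\|^2}{4\sigma^2}.
$$

Hence $t(\mathbb E_\pi L-\mathbb E_QL)\le\|u\|^2/(4\sigma^2)+\log2\le\kappa$. ∎

### C.2 Proof of Theorem 2.1

**Privacy guarantee.** Replacing one entry changes $\eta L$ by a $(2\eta G/n)$-Lipschitz function. By (F1), the GDP parameter is $2\eta G\sigma/n=s$. For zero-out neighbors the Lipschitz constant is halved.

**Utility guarantee.** Put $F=\mathbb E\,L(u+\sigma g)$ and $Z(t)=\int_{\mathcal K}e^{-t(L-F)}d\gamma$. Lemma 2.2 says that $-(\log Z)'(t)\le\kappa/t$. For $a\in(0,1)$ it follows that

$$
\log\mathbb E_{\pi_\eta}e^{a\eta(L-F)}=\log\frac{Z((1-a)\eta)}{Z(\eta)}\le\kappa\log\frac1{1-a}\le\frac{a\kappa}{1-a}.
$$

By Markov's inequality, with probability at least $1-\beta$,

$$
\eta(L(\theta)-F)\le\frac\kappa{1-a}+\frac{\log(1/\beta)}a.
$$

The best choice of $a$ makes the right side $(\sqrt\kappa+\sqrt{\log(1/\beta)})^2$. ∎

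### C.3 Upper bound in Theorem 1.3

Take $\sigma=\sigma_*-C/\sqrt d$. Then $\sigma\le(R-C)/\sqrt d$, and $\sigma=(1-o(1))\sigma_*$ by (6). Also $\kappa=(1+o(1))C^2/(4\sigma^2)\to\infty$ and $\log(1/\beta)=o(\kappa)$.

Translation invariance gives $\mathbb E\,L(u+\sigma g)\le L(u)+\omega(\sigma)$. Apply Theorem 2.1 with the best $u$ in the ball of radius $C$. With probability at least $1-\beta$,

$$
\operatorname{err}(\theta)\le\omega(\sigma)+(1+o(1))B/\sigma\le(1+o(1))V.
$$

Integrating the tail bound of Theorem 2.1 also gives

$$
\mathbb E\max(\operatorname{err},0)\le\omega(\sigma)+(\sqrt\kappa+1)^2/\eta\le(1+o(1))V.\qquad∎
$$

## D Omitted proof for Section 3

### D.1 Proof of Lemma 3.2

The compact interval $I=[B/V,\min\{R/\sqrt d,4B/V\}]$ contains $\sigma_*$. The expression $\omega_0(\sigma)+B/\sigma$ is convex and continuous in $\sigma\in I$, and affine in $\nu$. By the minimax theorem, some finitely supported $\nu$ makes it at least $(1-\zeta)V$ throughout $I$.

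The same bound holds at feasible points outside $I$. For $\sigma<B/V$, the term $B/\sigma$ alone exceeds $V$. For $\sigma=4xB/V$ with $x>1$, put $w=\omega_0(4B/V)$. Then $w\ge(3/4-\zeta)V\ge V/4$, and convexity gives

$$
\omega_0(\sigma)+B/\sigma\ge xw+V/(4x)\ge w+V/4\ge(1-\zeta)V.
$$

Since $\omega_0\le\omega$, the infimum $V_0$ lies in $[(1-\zeta)V,V]$. Now apply Lemma B.1 to $\omega_0$, call its minimizer $\sigma_0$, and use $\omega_0(\sigma_0)=V_0-\lambda\sigma_0$. ∎

### D.2 Proof of Lemma 3.3

We must rule out that $\omega$ comes from rare events that a private algorithm could avoid. Translation invariance does this.

**Lemma D.1.** *For every positive integer $j$, $\omega(\sqrt j\,\sigma)\le j\,\omega(\sigma)$. If $\ell\in\mathcal L$ and $\phi(z)=\frac12(\ell(z)+\ell(-z))-\ell(0)$, then $\mathbb E\,\phi(\sigma g)^2\le16\,\omega(\sigma)^2$.*

*Proof.* Write $\omega=\omega(\sigma)$. Smoothing at scale $\sigma$ raises a member of $\mathcal L$ by at most $\omega$ at every point, and the same is true of $\phi$. Repeating the smoothing $j$ times proves the first claim.

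Let $F(z)=\mathbb E\,\phi(z+\sigma g)$. Then $0\le\phi\le F$ and $\mathbb E\,F(\sigma g)\le2\omega$. The heat equation and convexity in $\sigma$ give

$$
\sigma^2\operatorname{tr}\nabla^2F(z)=\sigma\,\partial_\sigma\mathbb E\,\phi(z+\sigma g)\le\mathbb E\,\phi(z+2\sigma g)-\mathbb E\,\phi(z+\sigma g)\le3\omega.
$$

So $F$ is convex, nonnegative and $(3\omega/\sigma^2)$-smooth. This implies $\sigma^2\|\nabla F\|^2\le6\omega F$. The Gaussian Poincaré inequality now gives $\operatorname{Var}F(\sigma g)\le12\omega^2$. Hence $\mathbb E\,F(\sigma g)^2\le16\omega^2$. ∎

**The comparator.** By Jensen's inequality in the radial variable, and since $\mathbb E\|g\|\ge\sqrt d/2$,

$$
\mathbb E\,H(Cu)\le\omega_0(2C/\sqrt d)\le\frac{2C}{\sigma_0\sqrt d}\,\omega_0(\sigma_0)=o(V).
$$

Here we used $\sigma_0=\Theta(\sigma_*)$ and (6). Thus $H(Cu)\le\zeta V$ with probability $1-o(1)$.

**Truncation.** Let $\bar\sigma=\sigma_0/\zeta$ and $\sigma'=\min(\hat\sigma,\bar\sigma)$. Let $\theta'$ be $\theta$ rescaled to have norm $\sigma'\sqrt d$. Since $\sigma_0\le4\sigma_*$, Lemma D.1 gives $\omega(\bar\sigma)\le KV$ with $K=\lceil4/\zeta\rceil^2$.

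Fix a large constant $M$, and put $X_j=\min\{\phi_j(O_j\theta'),MV\}$. Let $\mu(\theta)$ be the expectation of the same expression over a fresh pair $(\phi,O)$, with $\theta$ fixed.

A fresh $O\theta'$ has the law of $\sigma'\sqrt d\,g/\|g\|$. The function $\phi$ is nondecreasing along rays, and $\|g\|\le\sqrt d/(1-\zeta)$ with probability $1-o(1)$. Using $\min(x,MV)\ge x-x^2/(MV)$ and Lemma D.1, we obtain

$$
\mu(\theta)\ge\omega_0((1-\zeta)\sigma')-16K^2V/M-o(V),\tag{7}
$$

uniformly in $\theta$.

**Concentration.** We use a second-moment argument from the theory of stable algorithms [BE02]. Let $Y_j=X_j-\mu(\theta)$, so $|Y_j|\le MV$. Run the algorithm with both entries of pair $j$ replaced by $0$. This changes the joint law of the background and the output by $o(1)$ in total variation.

In the modified experiment, pair $j$ is independent of the output and the other pairs jointly. There $\mathbb E\,Y_jY_k=0$ for $k\ne j$. In the original experiment, therefore,

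$$
\mathbb E\Big(\frac1N\sum_jY_j\Big)^2\le M^2V^2\big(1/N+o(1)\big)=o(V^2).
$$

We have $2N/n\to1$ and $\lambda\sigma_0\ge V/4$. For $M$ large enough, (7) and (3) now show that, with probability $1-o(1)$,

$$
H(\theta')\ge(1-\zeta)\lambda\sigma'+V_0-2\lambda\sigma_0-\zeta\lambda\sigma_0.\tag{8}
$$

**Removing the truncation.** If $\hat\sigma\le\bar\sigma$, then $\theta'=\theta$ and (8) suffices, because $\lambda\sigma_0\le V$.

Otherwise, (8) and $V_0\ge\lambda\sigma_0=\zeta\lambda\bar\sigma$ give $H(\theta')\ge(1-3\zeta)\lambda\bar\sigma$. Since $H$ is convex and $H(0)=0$, it follows that $H(\theta)\ge(1-3\zeta)\lambda\hat\sigma$. This suffices because $V_0\le2\lambda\sigma_0$. ∎

### D.3 Proof of Lemma 3.4

In every case $u$ is uniform on the unit sphere. Put $\hat\theta=\theta/\hat\sigma$, with $\hat\theta=0$ if $\theta=0$. Then $\|\hat\theta\|\le\sqrt d$. Let $T=\langle u,\hat\theta\rangle$ and $P=I-uu^\top$.

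**Case (a).** Let $\tau=\zeta$, $m=\lfloor(1-3\zeta)y_0/\tau\rfloor$ and $y=\tau m$. Given $u$, draw the $x_i$ independently on the sphere with density proportional to $e^{\tau(d-1)\langle u,x\rangle}$.

Write $x_i=t_iu+\sqrt{1-t_i^2}\,v_i$. Given $u$ and $t_i$, the vector $v_i$ is uniform on the unit sphere of $u^\perp$. The density of $t_i$ is proportional to $e^{\tau(d-1)t}(1-t^2)^{(d-3)/2}$. As $d\to\infty$, it concentrates at the positive root $\rho$ of $\rho=\tau(1-\rho^2)$. This root satisfies $(1-\zeta)\tau<\rho<\tau$. So, with probability $1-o(1)$,

$$
(1-\zeta)y\le\langle S,u\rangle\le y.\tag{9}
$$

*Step 1: correlation with $u$ requires correlation with the records.* Condition on the $x_i$, the dataset and the output. The density of $u$ is then proportional to $e^{\tau(d-1)\langle u,S\rangle}$.

Let $\chi(t)=\min(1,t_+)$. The tangent vector field $u\mapsto\chi(T)P\hat\theta$ has divergence $\chi'(T)\|P\hat\theta\|^2-(d-1)T\chi(T)$. Integrating by parts on the sphere and then averaging gives

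$$
\mathbb E[T\chi(T)]=\frac{\mathbb E[\chi'(T)\|P\hat\theta\|^2]}{d-1}+\tau\sum_i\mathbb E[\chi(T)\langle Px_i,\hat\theta\rangle].
$$

The first term on the right is at most $2$, and $t\chi(t)\ge t_+-1$. Hence

$$
\mathbb E\,T_+\le3+\tau\sum_i\mathbb E[\chi(T)\langle Px_i,\hat\theta\rangle].\tag{10}
$$

*Step 2: each record contributes at most $(1+o(1))s/2$.* Condition on $u$, on $t_i$, and on all other entries. Consider three joint laws of $(v_i,\theta)$:

- $Q_+$, when the algorithm receives the true entry;
- $Q_-$, when it receives the entry built from $-v_i$;
- $Q_0$, when it receives the entry $0$.

By privacy, each relative entropy between two of these laws is at most $s^2/2$.

Let $W=\langle v_i,\hat\theta\rangle$. Under $Q_0$, the vector $v_i$ is independent of $\theta$. So (F3) gives $\mathbb E_{Q_0}e^{sW^2}\le(1-2sd/(d-1))^{-1/2}$. By (F2), since $s\to0$,

$$
\mathbb E_{Q_\pm}W^2\le\frac s2+\frac1s\log\mathbb E_{Q_0}e^{sW^2}\le1+o(1).\tag{11}
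$$

The statistic $h=\chi(T)W$ is odd in $v_i$, so $\mathbb E_{Q_-}h=-\mathbb E_{Q_+}h$. Let $q_\pm$ be densities of $Q_\pm$ with respect to a common measure. By Cauchy–Schwarz,

$$
(2\,\mathbb E_{Q_+}h)^2\le\int h^2\,\frac{q_++q_-}2\ \cdot\int\frac{2(q_+-q_-)^2}{q_++q_-}.
$$

The first factor is at most $1+o(1)$ by (11). For positive $a,b$ we have $2(a-b)^2/(a+b)\le(a-b)\log(a/b)$. So the second factor is at most $\mathrm{KL}(Q_+\|Q_-)+\mathrm{KL}(Q_-\|Q_+)\le s^2$. Thus $|\mathbb E_{Q_+}h|\le(1+o(1))s/2$.

*Step 3: conclusion.* Since $sy\to\infty$, (10) now gives $\mathbb E\,T_+\le(1+o(1))sy/2$. On the event (9),

$$
\langle S,\hat\theta\rangle\le U:=yT_++\sum_i|\langle Px_i,\hat\theta\rangle|.
$$

By (11), the sum has expectation $O(m)=o(sy^2)$. Hence $\mathbb E\,U\le(1+o(1))sy^2/2$. By Markov's inequality, $U\le(1+\zeta)sy^2/2$ with probability at least $\zeta/(1+\zeta)-o(1)$. Intersecting this event with (9) proves case (a).

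**Case (b).** Take $m=y=\lfloor(1-3\zeta)y_0\rfloor$ and $x_1=\dots=x_m=u$. If these entries are replaced by $0$, the output is independent of $u$. Fact (F3) then gives $\Pr[T>t]\le e^{-t^2/2}$. On the true dataset, (F4) gives

$$
\Pr[T>t]\le\Phi\big(\Phi^{-1}(e^{-t^2/2})+sy/2\big).
$$

Take $t=(1+\zeta)sy/2\to\infty$. Since $\Phi^{-1}(e^{-t^2/2})=-(1-o(1))t$, the right side tends to $0$. Finally, $\langle S,u\rangle=y$ and $\langle S,\hat\theta\rangle=yT$.

**Case (c).** Let $b=\lfloor\epsilon^{-1}\log(1/(nd\delta))\rfloor$. The hypotheses give

$$
b\epsilon=(1-o(1))\log(1/\delta),\qquad sy_0\gg\sqrt{\log(1/\delta)},\qquad b=o(y_0).
$$

With $\tau=\zeta$, choose a multiple $m$ of $b$ such that $y=\tau m$ lies in the required interval. Draw $m/b$ vectors as in case (a), and repeat each one $b$ times. Then (9) still holds, and (10) holds with the sum taken over the distinct vectors.

By (F4), the algorithm is $(b\epsilon,1/d)$-DP for the replacement of one block by zeros. Together with (F3), this gives

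$$
\Pr[|W|>t]\le2e^{b\epsilon-(d-1)t^2/(2d)}+1/d .
$$

Since $|W|\le\sqrt d$, integrating the smaller of this bound and $1$ yields $\mathbb E|W|\le(1+o(1))\sqrt{2b\epsilon}$. By (10),

$$
\mathbb E\,T_+\le3+(1+o(1))\frac yb\sqrt{2b\epsilon}=(1+o(1))\frac{sy}2.
$$

The sum in $U$ has expectation $O(y\sqrt{\log(1/\delta)})=o(sy^2)$. Step 3 of case (a) now applies. ∎

### D.4 Proof of Remark 3.5

Take $r=1$ for GLMs. Let $\nu$ be the point mass at $G\|(\theta_1,\dots,\theta_r)\|$, so that $\omega_0=\omega$. Use the vectors of case (a), with signal losses $G|c-\langle x_i,\theta\rangle|$, where $c=(1-\zeta)\tau C$.

All losses vanish at a point that satisfies $\langle x_i,\theta\rangle=c$ for each $i$ and is orthogonal to the first $r$ rows of each $O_j$. Let $d\to\infty$ with the other parameters fixed. The Gram matrix of these linear constraints converges in probability to a nonsingular block-diagonal matrix. Its blocks are $(1-\rho^2)I_m+\rho^2\mathbf 1\mathbf 1^\top$ and $I_{Nr}$. The squared norm of the least-norm solution therefore converges to

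$$
\frac{c^2m}{1+(m-1)\rho^2}\le\frac{c^2}{\rho^2}<C^2.
$$

So, for large enough $d$, with probability $1-o(1)$ one point of the ball minimizes every loss. On this event,

$$
\operatorname{err}(\theta)=L(\theta)\ge\frac Gn\big((1-\zeta)yC-\langle S,\theta\rangle\big)+H(\theta).
$$

Since $H(Cu)\ge0$, the calculation following (5) bounds the right side below by $(1-16\zeta)V$. All the events involved hold together with probability at least $\zeta/2-o(1)\ge\zeta/3$. ∎
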